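\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Coordinate Query Complexity of Tarski Fixed Points\\ on the Boolean Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\^anzei, Phillips, and Recker showed that finding a fixed point of a monotone function $f:\{0,1\}^k\to\{0,1\}^k$ takes $\Theta(k)$ queries. Each of their queries evaluates all $k$ coordinates of $f$. We count the coordinate evaluations $f_i(v)$ themselves, for which the known bounds were $\Omega(k)$ and $O(k^2)$.

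We prove that the randomized and deterministic complexity is $\Theta(k^2)$ and the quantum complexity is $\Theta(k^{3/2})$, even when the fixed point is unique. Consequently, round-robin best response is optimal, up to a constant factor in the number of single-player payoff queries, among classical algorithms for finding a pure equilibrium of a two-action supermodular game. On the grid of side length $n$ and dimension $k\ge n$, the lower bounds grow to $\Omega(n^{\eps}k^2)$ and $\Omega(n^{\eps}k^{3/2})$ for an absolute constant $\eps>0$. For the \emph{least} fixed point, the randomized complexity is $\Theta(nk^2)$ for all $n\ge2$ and $k\ge4$.
\end{abstract}

\section{Introduction}

By the Knaster--Tarski theorem \cite{Tar55}, a monotone map from a complete lattice to itself has a fixed point, and indeed a least one. The computational problem is usually posed on the grid $\Lat_n^k=\{0,\ldots,n-1\}^k$, ordered coordinatewise. An algorithm has oracle access to a monotone $f:\Lat_n^k\to\Lat_n^k$ and must output a vertex $v$ with $f(v)=v$.

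In the standard model, a query at $v$ returns the whole vector $f(v)$. Br\^anzei, Phillips, and Recker \cite{BPR24} proved that $\Theta(k)$ such queries are necessary and sufficient on the Boolean hypercube $\{0,1\}^k$. The upper bound comes from path following, which iterates $f$ from the bottom vertex.

In the main applications, the coordinates of $f$ are separate objects. In a supermodular game, $f_i$ is the best response of player $i$ \cite{Top79,EPRY20}. In program analysis, $f_i$ is the right-hand side of the $i$-th equation of a system \cite{CC77}. Path following then visits the players or equations in round-robin order. It can use $\Theta(k^2)$ evaluations on the hypercube, because it may scan all coordinates to find the one that moves next. The bound of \cite{BPR24} forces only $\Omega(k)$ evaluations, which is the cost of checking a solution. We show that their lower bound can be raised by the entire missing factor of $k$.

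\subsection{Our Contributions}

\begin{definition}[$TARSKI_b(n,k)$]
A \emph{$b$-query} to $f:\Lat_n^k\to\Lat_n^k$ is a pair $(v,S)$ with $v\in\Lat_n^k$ and $S\subseteq[k]$, $|S|\le b$. Its answer is $f_S(v)=(f_i(v))_{i\in S}$. The problem $TARSKI_b(n,k)$ is to find a fixed point of a monotone $f$ using $b$-queries.
\end{definition}

The case $b=k$ is the standard model, and we call $1$-queries \emph{coordinate queries}. Randomized and quantum algorithms must succeed with probability at least $9/10$ on every input. As in \cite{BPR24}, a randomized algorithm is charged its expected number of queries on the worst input. A quantum algorithm is charged its worst-case number of calls to the oracle $|v,S,w\rangle\mapsto|v,S,w\oplus f_S(v)\rangle$. All implied constants are absolute, and logarithms have base two.

Our main result settles the hypercube for every $b$.

\begin{theorem}\label{thm:cube}
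Let $1\le b\le k$. The randomized and deterministic query complexity of $TARSKI_b(2,k)$ is $\Theta(k^2/b)$, and the quantum query complexity is $\Theta(k^{3/2}/\sqrt b)$. The lower bounds hold for functions with a unique fixed point.
\end{theorem}

A standard query can be simulated by $k$ coordinate queries, so the $\Omega(k^2)$ bound for $b=1$ implies the hypercube bound of \cite{BPR24}. It also has the following consequence.

\begin{corollary}\label{cor:game}
Suppose a query returns one player's payoff at one pure profile. Then the randomized and deterministic query complexity of finding a pure Nash equilibrium of a supermodular game with $k$ players and two actions each is $\Theta(k^2)$.
\end{corollary}

The dependence on $k$ can be combined with a growing function of the side length.

\begin{theorem}\label{thm:grid}
There are constants $c,\eps>0$ with the following property. Let $1\le b\le k$, and let $\ell\ge1$ be an integer with $k\ge4\cdot5^\ell$ and $n\ge2\cdot4^\ell$. Then the randomized and quantum query complexities of $TARSKI_b(n,k)$ are at least
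\[
\Bigl(\frac{c\log n}{\ell}\Bigr)^{\ell}\cdot\frac{k^2}{b}
\qquad\text{and}\qquad
\Bigl(\frac{c\log n}{\ell}\Bigr)^{\ell}\cdot\frac{k^{3/2}}{\sqrt b},
\]
respectively. For all $k\ge n\ge2$, they are $\Omega(n^\eps k^2/b)$ and $\Omega(n^\eps k^{3/2}/\sqrt b)$.
\end{theorem}

For $k\ge n$, no lower bound in the standard model can give $\Omega(n^\eps k^2)$, since $O(nk)$ standard queries always suffice. When the least fixed point is required, we determine the classical dependence on $n$ as well.

\begin{theorem}\label{thm:least}
Let $n\ge2$, $k\ge4$, and $1\le b\le k$. The randomized and deterministic complexity of finding the least fixed point of a monotone function on $\Lat_n^k$ is $\Theta(nk^2/b)$ $b$-queries.
\end{theorem}

The hard functions of \cite{BPR24} hide information by raising at most one coordinate of each vertex and lowering at most one. With coordinate queries this feature becomes a weakness: all such functions on the hypercube are solved with $O(k\log k)$ expected queries (Proposition~\ref{prop:sparse}). We need functions that move many coordinates, almost all of them predictably. We use the following family, which is the case $n=2$ of a construction of Li, Ma, Yang, and Zhao \cite{LMYZ26a}. Write $|v|=\sum_iv_i$.

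\begin{definition}[Set of functions $\mathcal G_k$]\label{def:G}
Let $k$ be a positive multiple of $4$ and let $\pi$ be a permutation of $[k]$. A vertex $v\in\{0,1\}^k$ is \emph{light} if $|v|\le k/2$, and \emph{heavy} otherwise.
\begin{itemize}
\item If $v$ is light, let $W(v)=\{i:v_i=1\}$ and $\pi^v_j=\pi(j)$.
\item If $v$ is heavy, let $W(v)=\{i:v_i=0\}$ and $\pi^v_j=\pi(k+1-j)$.
\end{itemize}
Let $\mu=\mu^\pi(v)$ be the largest $j\ge0$ with $\pi^v_1,\ldots,\pi^v_j\in W(v)$; note that $\mu\le|W(v)|\le k/2$. To obtain $f^\pi(v)$, take the all-zeros vector if $v$ is light and the all-ones vector if $v$ is heavy, and flip the coordinates
\[
\pi^v_1,\ \ldots,\ \pi^v_{\min(\mu+1,\,k/2)}.
\]
Let $a^\pi$ be the indicator vector of $\{\pi(1),\ldots,\pi(k/2)\}$, and let $\mathcal G_k$ be the set of all $f^\pi$.
\end{definition}

For example, if $\pi=(3,6,1,8,2,5,7,4)$, then $a^\pi=10100101$, $f^\pi(01100100)=10100100$, and $f^\pi(11101111)=11101101$.

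An algorithm has to uncover $\pi$ from its two ends. Apart from entries that are already uncovered, only a constant number of coordinates are flipped on average, and their locations are random. A coordinate query therefore meets one with probability $O(1/k)$, and $\Omega(k)$ such successes are needed.

\subsection{Related Work}

\paragraph{Tarski fixed points.}
The results in this paragraph concern standard queries. Etessami, Papadimitriou, Rubinstein, and Yannakakis \cite{EPRY20} proved an $\Omega(\log^2n)$ lower bound in two dimensions, and Phillips \cite{Phi26} extended it to quantum algorithms. The randomized bounds $\Omega(k+k\log n/\log k)$ and $\Omega(k\log^2n/\log k)$ are from \cite{BPR24} and \cite{BPR25}. Chen, Gao, Li, Rubinstein, and Yannakakis \cite{CGLRY26} proved a lower bound of $(\log n/\operatorname{polylog}k)^{\Omega(\log k)}$. Related deterministic bounds appear in \cite{LW26,Zol26} and quantum bounds in \cite{LMYZ26b}. For fixed $k$ and large $n$, the exponent in \cite{CGLRY26} is better than that of Theorem~\ref{thm:grid}. An algorithm with $(\log n)^{O(\log^2k)}$ queries is given in \cite{CGLY26}. None of these lower bounds can exceed $O(k)$ on the hypercube, and we know of no earlier superlinear bound there for coordinate queries.

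\paragraph{The closest earlier work.}
Li, Ma, Yang, and Zhao \cite{LMYZ26a} proved a quantum lower bound of $\Omega(k\log n)$ standard queries. We take from them the family $\mathcal G_k$, its properties in Lemmas~\ref{lem:mono} and~\ref{lem:hit}(a), and their ``tree-filtration'' choice of adversary weights. Their analysis bounds how far along $\pi$ a query can see. We also have to exploit the fact that a coordinate query rarely sees anything new. This is done by Lemma~\ref{lem:hit}(b), a counting argument for randomized algorithms (Proposition~\ref{prop:rand}), and an asymmetric norm estimate for quantum ones (Proposition~\ref{prop:quant}).

\paragraph{Amplification and composition.}
Our passage to the grid follows the recursive approach of \cite{CGLRY26,LW26,LMYZ26b}, including the use of reflected and adjacent copies of an instance. The contribution of Theorem~\ref{thm:grid} is that the factors $k/b$ and $\sqrt{k/b}$ survive this recursion; we claim no novelty for $b=k$. The analysis adapts the composition arguments for sabotage complexity \cite{BK18} and adversary bounds \cite{Amb06,HLS07}, with the ordered-search weights of \cite{HNS02}. We prove the versions that we need.

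\section{Properties of the family of functions $\mathcal G_k$}

\begin{lemma}\label{lem:mono}
Each $f^\pi\in\mathcal G_k$ is monotone, and $a^\pi$ is its only fixed point.
\end{lemma}
\begin{proof}
Let $u\le v$. If both are light, then $\mu^\pi(u)\le\mu^\pi(v)$, so every one of $f^\pi(u)$ is a one of $f^\pi(v)$. If both are heavy, then $\mu^\pi(v)\le\mu^\pi(u)$, so every zero of $f^\pi(v)$ is a zero of $f^\pi(u)$. Otherwise $u$ is light and $v$ is heavy, and $f^\pi(u)\le a^\pi\le f^\pi(v)$.

Let $\sigma^j$ be the indicator vector of $\{\pi(1),\ldots,\pi(j)\}$. Every value of $f^\pi$, and hence every fixed point, is some $\sigma^j$. We have $f^\pi(\sigma^j)=\sigma^{j+1}$ for $j<k/2$ and $f^\pi(\sigma^j)=\sigma^{j-1}$ for $j>k/2$, while $\sigma^{k/2}=a^\pi$ is fixed.
\end{proof}

For $0\le t\le k/2$, let $\pi|_t$ denote the list of the first $t$ and last $t$ entries of $\pi$. A query $(v,S)$ \emph{hits at step} $j\in[k/2]$ if
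\[
\mu^\pi(v)\ge j-1\qquad\text{and}\qquad\bigl(\pi^v_j\in S\ \text{ or }\ j=k/2\bigr).
\]
This event is determined by $\pi|_j$, and so is the event $\mu^\pi(v)\ge j$.

\begin{lemma}\label{lem:hit}
Fix a $b$-query $(v,S)$, where $b\ge1$. In (a) and (b), $\pi$ is uniformly random.
\begin{enumerate}[(a)]
\item For $0\le t\le k/2$ and $d\ge0$, we have $\Pr\bigl[\mu^\pi(v)\ge t+d\mid\pi|_t\bigr]\le2^{-d}$.
\item For $0\le t\le k/4$ and $d\ge1$, we have
\[
\Pr\bigl[(v,S)\text{ hits at step }t+d\mid\pi|_t\bigr]\le\rho(d):=\frac{8b}{k}\,d\,2^{-d}.
\]
\item Let $t<k/2$ and $\pi|_t=\pi'|_t$. Suppose that $(v,S)$ hits at no step after $t$, both under $\pi$ and under $\pi'$. Then $f^\pi_S(v)=f^{\pi'}_S(v)$ and $v\notin\{a^\pi,a^{\pi'}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $j<k/2$, and condition on a value of $\pi|_j$ with $\mu^\pi(v)\ge j$. The entry $\pi^v_{j+1}$ is uniform among the $k-2j$ unused indices. At most $k/2-j$ of them lie in $W(v)$, since $j$ elements of $W(v)$ have been used. So $\mu^\pi(v)\ge j+1$ with probability at most $1/2$. Iterating proves the claim, as $\mu^\pi(v)$ never exceeds $k/2$.

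(b) Put $r=k/2-t\ge k/4$ and $j=t+d$. We may assume $d\le r$. By (a), the event $\mu^\pi(v)\ge j-1$ has conditional probability at most $2^{-(d-1)}$. Given $\pi|_{j-1}$, the entry $\pi^v_j$ is uniform among $2(r-d+1)$ indices. Since $d(r-d+1)\ge r$, it lies in $S$ with probability at most $bd/r$. If $j=k/2$, then $bd/r=b\ge1$. In all cases, the second condition for a hit has probability at most $bd/r\le4bd/k$.

(c) Every flipped coordinate in $S$ equals $\pi^v_j$ for a step $j$ at which the query hits. Hence the flipped coordinates in $S$ form the set $S\cap\{\pi^v_j:j\le t,\ \mu^\pi(v)\ge j-1\}$, which is determined by $\pi|_t$. The same holds for $\pi'$. Finally, a query at the fixed point hits at step $k/2>t$.
\end{proof}

From now on let $\lambda=3/2$. Since $\sum_{d\ge0}(3/4)^d=4$ and $\sum_{d\ge1}d(3/4)^d=12$, part (a) and the definition of $\rho$ give
\begin{equation}\label{eq:moments}
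\E\bigl[\lambda^{\mu^\pi(v)}\mid\pi|_t\bigr]\le4\lambda^t\quad(0\le t\le k/2),
\qquad\qquad
\sum_{d\ge1}\rho(d)\lambda^d=\frac{96b}{k}.
\end{equation}

\section{Lower bounds}

We start with two remarks. First, the complexities we study are nondecreasing in $n$ and $k$. To embed a smaller instance, discard the extra coordinates, clamp the others to the smaller range as in \cite{BPR24}, apply the function, and append zeros. This preserves the fixed points and their order. Second, for $n\ge2$ all these complexities are $\Omega(1)$, because distinct constant functions have distinct fixed points.

It is convenient to work with decision problems. Let $Z$ be a set of strings of equal length over a finite alphabet, and let $\phi:Z\to\{0,1\}$. A query reads one position of the input string.

\begin{definition}
A \emph{pairing} for $\phi$ is a random pair $(z,z')\in Z^2$ with $\phi(z)=0$ and $\phi(z')=1$.
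\begin{itemize}
\item It is \emph{$\delta$-hidden} if the following holds for every deterministic algorithm that queries positions $q$ and receives both $z_q$ and $z'_q$. If $N$ is its number of queries, then
\[
\Pr[\text{it queries some $q$ with $z_q\ne z'_q$}]\le\delta\,\E[N].
\]
\item It is \emph{$\delta$-spread} if, for every position $q$ and all nonnegative functions $\alpha,\gamma$,
\[
\E\bigl[\alpha(z)\gamma(z')\,\one\{z_q\ne z'_q\}\bigr]\le\delta\sqrt{\E[\alpha(z)^2]\;\E[\gamma(z')^2]}.
\]
\end{itemize}
\end{definition}

By averaging, the first inequality also holds for randomized algorithms.

\begin{lemma}\label{lem:pairing}
If $\phi$ has a $\delta$-hidden pairing, its randomized query complexity is $\Omega(1/\delta)$. If $\phi$ has a $\delta$-spread pairing, its quantum query complexity is $\Omega(1/\delta)$.
\end{lemma}
\begin{proof}
Run a randomized algorithm for $\phi$ on $z$ and $z'$ with the same coins. The outputs differ with probability at least $4/5$. In that case the run on $z$ queries a position where the strings differ. So this run makes at least $4/(5\delta)$ queries in expectation.

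For the second claim we use the spectral adversary theorem \cite{BSS03,SS06}. Let $\Gamma\ne0$ be a nonnegative symmetric matrix indexed by $Z$ that vanishes on pairs with the same value of $\phi$. Let $\Gamma_q$ keep only the entries of pairs that differ at position $q$. The theorem states that $\phi$ needs $\Omega(\|\Gamma\|/\max_q\|\Gamma_q\|)$ quantum queries, where $\|\cdot\|$ is the spectral norm.

Let $w$ be the law of the pairing, with marginals $w_0,w_1$. On the support of $w$ set $\Gamma[z,z']=\Gamma[z',z]=w(z,z')/\sqrt{w_0(z)w_1(z')}$, and set all other entries to zero. The vector $\sqrt{w_0}+\sqrt{w_1}$ is an eigenvector with eigenvalue $1$, and the spread condition gives $\|\Gamma_q\|\le\delta$.
\end{proof}

\subsection{Lower bounds for the Boolean hypercube}

Let $k$ be a positive multiple of $4$ and let $b\ge1$. We hide a bit $\beta$ at the fixed point of $f^\pi$. Identify $(\pi,\beta)$ with the string whose positions are the $b$-queries $(v,S)$, and whose symbol at $(v,S)$ is
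\[
(f^\pi_S(v),\beta)\quad\text{if }v=a^\pi,\qquad\qquad(f^\pi_S(v),\bot)\quad\text{otherwise}.
\]
The string determines $\beta$. It also determines $\pi$, through the orbits of the bottom and top vertices. Let $\phi_0(\pi,\beta)=\beta$.

\begin{proposition}\label{prop:rand}
For uniform $\pi$, the pairing $((\pi,0),(\pi,1))$ is $(3000\,b/k^2)$-hidden.
\end{proposition}
\begin{proof}
The two strings differ exactly at the positions $(a^\pi,S)$. Fix a deterministic algorithm. We first show that for every integer $T\ge0$,
\begin{equation}\label{eq:tail}
\Pr[\text{one of the first $T$ queries is at $a^\pi$}]\le\lambda^{-k/4}\Bigl(1+\frac{96b}{k}\Bigr)^T.
\end{equation}

Let $t_i$ be the largest step at which any of the first $i$ queries hits, or $0$ if there is no such step. A query at $a^\pi$ hits at step $k/2$. Thus, on the event in \eqref{eq:tail}, there is a first index $I\le T$ with $t_I>k/4$. We take a union bound over the possible values of $(t_1,\ldots,t_I)$. This avoids conditioning on the queries that missed.

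Fix integers $0=\tau_0\le\tau_1\le\cdots\le\tau_{I-1}\le k/4<\tau_I\le k/2$, and put $d_i=\tau_i-\tau_{i-1}$. Let $i\le I$. Consider two permutations that both satisfy $t_1=\tau_1,\ldots,t_{i-1}=\tau_{i-1}$ and have the same value of $\pi|_{\tau_{i-1}}$. By Lemma~\ref{lem:hit}(c) and induction, they produce the same first $i-1$ answers, and therefore the same $i$-th query. So on the event $t_1=\tau_1,\ldots,t_{i-1}=\tau_{i-1}$, the $i$-th query is a function $q_i(\pi|_{\tau_{i-1}})$. Extend $q_i$ arbitrarily to the remaining values of its argument.

For each $i$ with $d_i>0$, let $B_i$ be the event that $q_i(\pi|_{\tau_{i-1}})$ hits at step $\tau_i$. The event $(t_1,\ldots,t_I)=(\tau_1,\ldots,\tau_I)$ implies all the $B_i$. Each $B_i$ is determined by $\pi|_{\tau_i}$, and Lemma~\ref{lem:hit}(b) gives $\Pr[B_i\mid\pi|_{\tau_{i-1}}]\le\rho(d_i)$. With the convention $\rho(0)=1$, successive conditioning yields
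\[
\Pr[(t_1,\ldots,t_I)=(\tau_1,\ldots,\tau_I)]\le\prod_{i=1}^I\rho(d_i).
\]
Pad $(d_1,\ldots,d_I)$ with zeros to length $T$; distinct sequences remain distinct because $d_I>0$. The probability in \eqref{eq:tail} is then at most
\[
\sum_{d_1+\cdots+d_T>k/4}\ \prod_{i=1}^T\rho(d_i)\ \le\ \lambda^{-k/4}\Bigl(\sum_{d\ge0}\rho(d)\lambda^d\Bigr)^T.
\]
Now \eqref{eq:tail} follows from \eqref{eq:moments}.

Take $T=\lfloor k^2/(2000b)\rfloor$. Since $\frac14\ln\lambda>0.1$, the right side of \eqref{eq:tail} is at most $e^{-k/20}\le800/k^2$. An algorithm that makes no query finds nothing, so we may assume that $N\ge1$ always. By Markov's inequality, the algorithm queries $a^\pi$ with probability at most
\[
\frac{800}{k^2}+\Pr[N\ge T+1]\le\frac{800}{k^2}\,\E[N]+\frac{2000b}{k^2}\,\E[N]\le\frac{3000b}{k^2}\,\E[N].\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:quant}
The function $\phi_0$ has a $(1000\sqrt b/k^{3/2})$-spread pairing.
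\end{proposition}
\begin{proof}
Choose $t\in\{0,\ldots,k/4-1\}$ and $\pi$ uniformly and independently. Then choose $\pi'$ uniformly subject to $\pi'|_t=\pi|_t$. The pairing is $((\pi,0),(\pi',1))$. Write $\E_t$ for expectation with $t$ fixed. For each $t$, the pair $(\pi,\pi')$ is exchangeable and has uniform marginals.

Fix a query $(v,S)$, and abbreviate $\mu=\mu^\pi(v)$ and $\mu'=\mu^{\pi'}(v)$. Let $H_t(\pi)$ be the indicator that the query hits at some step after $t$ under $\pi$. By Lemma~\ref{lem:hit}(c), the two symbols can differ only if $H_t(\pi)=1$ or $H_t(\pi')=1$. So the expectation to be bounded is at most $\frac4k\bigl(B(\alpha,\gamma)+B(\gamma,\alpha)\bigr)$, where
\[
B(\alpha,\gamma)=\sum_{t<k/4}\E_t\bigl[\alpha(\pi)\gamma(\pi')H_t(\pi)\bigr].
\]
By Cauchy--Schwarz, $B(\alpha,\gamma)^2\le XY$, where
\[
X=\sum_{t<k/4}\E_t\bigl[\alpha(\pi)^2H_t(\pi)\lambda^{\mu'-\mu}\bigr],
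\qquad
Y=\sum_{t<k/4}\E_t\bigl[\gamma(\pi')^2H_t(\pi)\lambda^{\mu-\mu'}\bigr].
\]
Note that $H_t(\pi)=1$ implies $\mu\ge t$, and hence also $\mu'\ge t$.

To bound $X$, fix $\pi$ and average over $\pi'$. By \eqref{eq:moments} and $\sum_{d\ge0}\lambda^{-d}=3$,
\[
X\le\E\Bigl[\alpha(\pi)^2\sum_{t\le\mu}4\lambda^{t-\mu}\Bigr]\le12\,\E[\alpha^2].
\]
To bound $Y$, fix $\pi'$ and average over $\pi$. A hit at step $t+d$ is determined by $\pi|_{t+d}$, and given $\pi|_{t+d}$ the mean of $\lambda^\mu$ is at most $4\lambda^{t+d}$. So Lemma~\ref{lem:hit}(b) and \eqref{eq:moments} give
\[
\E\bigl[H_t(\pi)\lambda^\mu\mid\pi|_t\bigr]\le\sum_{d\ge1}\rho(d)\cdot4\lambda^{t+d}=\frac{384b}{k}\,\lambda^t.
\]
Only the terms with $t\le\mu'$ contribute, so $Y\le(1152b/k)\,\E[\gamma^2]$.

Thus $B(\alpha,\gamma)\le118\sqrt{b/k}\,\sqrt{\E[\alpha^2]\,\E[\gamma^2]}$, and the same bound holds for $B(\gamma,\alpha)$. Since $8\cdot118<1000$, the proof is complete.
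\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
By the opening remarks of this section, it suffices to prove the lower bounds when $k$ is a positive multiple of $4$. An algorithm for $TARSKI_b(2,k)$ computes $\phi_0$ with one more query, made at its output. The lower bounds now follow from Lemma~\ref{lem:pairing} and Propositions~\ref{prop:rand} and~\ref{prop:quant}. The upper bounds are in Proposition~\ref{prop:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:game}]
A two-action game is supermodular if each difference $u_i(1,v_{-i})-u_i(0,v_{-i})$ is nondecreasing in $v_{-i}$. The smallest best responses then form a monotone function whose fixed points are equilibria. Each of its coordinates costs two payoff queries, which gives the upper bound.

Conversely, given a monotone $f$, let $u_i(v)=v_i\,(2f_i(0,v_{-i})-1)$. This game is supermodular, and a payoff costs one coordinate query. At a pure equilibrium, $v_i=f_i(0,v_{-i})$ for every $i$. If $v_i=0$, this says $f_i(v)=0$. If $v_i=1$, monotonicity gives $f_i(v)=1$. So every pure equilibrium is a fixed point of $f$, and Theorem~\ref{thm:cube} applies.
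\end{proof}

\subsection{Lower bounds for the $k$-dimensional grid of side length $n$}

Let $\phi_0$ be the problem above on a hypercube of dimension $K$, and fix an integer $m\ge4$. For $\ell\ge1$, an input to $\phi_\ell$ is a concatenation $z=(z_0,\ldots,z_{m-1})$ of inputs to $\phi_{\ell-1}$ such that
\[
\phi_{\ell-1}(z_j)=\one\{j\le y\}\quad\text{for all }j,
\]
for some $y\in\{0,\ldots,m-2\}$. We set $\phi_\ell(z)=y\bmod2$. We first encode $\phi_\ell$ as a Tarski problem, and then show that it is hard.

\begin{lemma}\label{lem:embed}
Let $n_\ell=2m^\ell$, $k_0=K$, and $k_\ell=4k_{\ell-1}+1$. For each input $z$ of $\phi_\ell$ there is a monotone function $g^z$ on $\Lat_{n_\ell}^{k_\ell}$ with a unique fixed point $a^z$, such that each of the following takes at most $6^\ell$ deterministic queries to $z$:
\begin{enumerate}[(i)]
\item answering a $b$-query to $g^z$;
\item testing whether a given vertex is $a^z$, and returning $\phi_\ell(z)$ if it is.
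\end{enumerate}
\end{lemma}
\begin{proof}
For $\ell=0$, take $g^{(\pi,\beta)}=f^\pi$. For $\ell\ge1$, write $n=n_{\ell-1}$, $k=k_{\ell-1}$, and $\bar u=(n-1)\one-u$. The function
\[
G_j(u,u')=\Bigl(g^{z_j}(u),\ \overline{g^{z_j}(\overline{u'})}\Bigr)
\]
is monotone on $\Lat_n^{2k}$. Its unique fixed point is $A_j=(a^{z_j},\overline{a^{z_j}})$, and $|A_j|=k(n-1)$. Define
\[
h_j(x)=\begin{cases}1&\text{if }|x|>k(n-1),\\ \phi_{\ell-1}(z_j)&\text{if }x=A_j,\\ 0&\text{otherwise.}\end{cases}
\]
This function is monotone, since every vertex strictly above $A_j$ falls under the first case.

\emph{Construction.} Write a vertex of $\Lat_{mn}^{4k+1}$ as $(p_0,x^0,x^1)$, with a counter $p_0$ and two registers $x^0,x^1\in\Lat_{mn}^{2k}$. Let $p=\min(p_0,m-2)$. For $0\le j<m$, let $x[j]$ be the vector $x^{j\bmod2}-jn\one$ with its entries clamped to $\{0,\ldots,n-1\}$. The function $g^z$ acts as follows.
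\begin{itemize}
\item For $j\in\{p,p+1\}$, register $j\bmod2$ becomes $jn\one+G_j(x[j])$.
\item The counter becomes $p-1+h_p(x[p])+h_{p+1}(x[p+1])$, clamped to $\{0,\ldots,m-2\}$.
\end{itemize}

\emph{Monotonicity.} For fixed $p$, all outputs are monotone in the registers. Now fix the registers and increase $p$ to $p+1$. The unclamped counter output changes by $1+h_{p+2}(x[p+2])-h_p(x[p])\ge0$. The output in register $(p+1)\bmod2$ is unchanged. In the other register, the output entries pass from less than $(p+1)n$ to at least $(p+2)n$.

\emph{Fixed point.} At a fixed point, $p_0=p$. For $j\in\{p,p+1\}$, register $j\bmod2$ lies in $jn\one+\Lat_n^{2k}$, so no clamping occurs and $x[j]=A_j$. The counter output is then $p-1+\one\{p\le y\}+\one\{p+1\le y\}$. This is $p+1$ if $p<y$, is $p$ if $p=y$, and is $p-1$ if $p>y$. Hence there is exactly one fixed point, and it has $p=y$.

\emph{Simulation.} A $b$-query to $g^z$ needs at most four operations of type (i) at level $\ell-1$ for the registers, and two of type (ii) for the counter. To test a vertex, check that $p_0=p$ and that the registers have the form $jn\one+(u_j,\bar u_j)$ for $j\in\{p,p+1\}$. Then use two operations of type (ii) to check that $u_p$ and $u_{p+1}$ are the fixed points of their instances, with values $1$ and $0$. If so, return $p\bmod2$.
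\end{proof}

\begin{lemma}\label{lem:compose}
If $\phi_{\ell-1}$ has a $\delta$-hidden pairing, then $\phi_\ell$ has an $O(\delta/\log m)$-hidden pairing. The same holds with ``spread'' in place of ``hidden''.
\end{lemma}
\begin{proof}
Draw independent copies $(z_j^0,z_j^1)$, $0\le j<m$, of the given pairing. Independently, draw an even $y$ and an odd $y'$ in $\{0,\ldots,m-2\}$, from a law specified below. Let $z$ and $z'$ have $j$-th blocks $z_j^{\one\{j\le y\}}$ and $z_j^{\one\{j\le y'\}}$. Then $(z,z')$ is a pairing for $\phi_\ell$.

\emph{Case 1: hidden pairings.} Let $M=m-2$, choose $J\in[M]$ uniformly, and let $\{y,y'\}=\{J-1,J\}$. We strengthen the oracle. A query to block $j$ returns the corresponding symbols of $z_j^0$ and $z_j^1$. If they differ, we say that block $j$ is \emph{opened}, and the algorithm also learns whether $J<j$, $J=j$, or $J>j$. These answers determine the symbols of $z$ and $z'$. A difference between $z$ and $z'$ is found exactly when block $J$ is opened.

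Let $V$ be the number of opened blocks, and let $N_j$ be the number of queries to block $j$. Fixing $J$ and the other pairs shows that $\Pr[j\text{ is opened}]\le\delta\,\E[N_j]$. Therefore $\E[V]\le\delta\,\E[N]$.

Now fix all the pairs, leaving only $J$ random. What remains is a deterministic comparison search for $J$. Either it never opens a block, or $V\ge1$ for every $J$. For $d\ge0$, at most $2^d$ values of $J$ are found within $d$ openings. Take $d=\frac12\log M$. By Markov's inequality,
\[
\Pr[J\text{ is opened}]\le\Bigl(\frac1{\sqrt M}+\frac2{\log M}\Bigr)\E[V]=O\Bigl(\frac{\E[V]}{\log m}\Bigr).
\]
Averaging over the pairs completes this case.

\emph{Case 2: spread pairings.} Give $(y,y')$ probability $\kappa/|y-y'|$, where $\kappa$ is a normalizing constant. Every marginal probability is at least $\kappa\Lambda$, where $\Lambda=\Omega(\log m)$ is the sum of $1/d$ over odd positive $d\le(m-2)/2$.

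Fix a position in block $j$. The strings can differ there only if
\begin{equation}\label{eq:sep}
\min(y,y')<j\le\max(y,y').
\end{equation}
Condition on such $y,y'$ and on all pairs except the $j$-th. Then $\alpha(z)$ depends only on one member of the $j$-th pair, and $\gamma(z')$ only on the other. Apply the spread condition, and average over the other pairs using Cauchy--Schwarz. Given $y,y'$, the expectation to be bounded is at most $\delta\,\bar\alpha(y)\bar\gamma(y')$, where
\[
\bar\alpha(y)^2=\E[\alpha(z)^2\mid y],\qquad\bar\gamma(y')^2=\E[\gamma(z')^2\mid y'].
\]
Hilbert's inequality implies $\sum_{r,s\ge0}u_rw_s/(r+s+1)\le4\|u\|_2\|w\|_2$ for all real sequences $u,w$. Apply it with $r=j-1-\min(y,y')$ and $s=\max(y,y')-j$, once for $y<y'$ and once for $y>y'$. We obtain
\[
\delta\sum_{(y,y')\text{ satisfying }\eqref{eq:sep}}\frac{\kappa\,\bar\alpha(y)\bar\gamma(y')}{|y-y'|}
\le8\delta\kappa\,\|\bar\alpha\|_2\|\bar\gamma\|_2
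\le\frac{8\delta}{\Lambda}\sqrt{\E[\alpha(z)^2]\;\E[\gamma(z')^2]}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $K$ be the largest multiple of $4$ that is at most $k/5^\ell$. Then $K\ge k/(2\cdot5^\ell)$ and $k_\ell\le5^\ell K\le k$. Let $m=\lfloor(n/2)^{1/\ell}\rfloor\ge4$. Then $n_\ell\le n<2(m+1)^\ell\le m^{2\ell}$, so $\log m\ge(\log n)/(2\ell)$.

Combine Propositions~\ref{prop:rand} and~\ref{prop:quant} with Lemmas~\ref{lem:compose} and~\ref{lem:pairing}. For an absolute constant $c_1>0$, the function $\phi_\ell$ needs at least $(c_1\log m)^\ell K^2/b$ randomized queries and $(c_1\log m)^\ell K^{3/2}/\sqrt b$ quantum queries.

By Lemma~\ref{lem:embed}, a $T$-query algorithm for $TARSKI_b(n,k)$ computes $\phi_\ell$ with at most $2\cdot6^\ell(T+1)$ queries. The factor $2$ pays for uncomputation in the quantum case. All losses are $2^{O(\ell)}$, so they can be absorbed into $c^\ell$.

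For the last claim, choose a constant $C\ge5$ with $cC\ge2$, and let $\ell=\lfloor(\log n)/C\rfloor$ and $\eps=1/C$. If $\ell=0$, then $n^\eps<2$ and Theorem~\ref{thm:cube} suffices. Otherwise $k\ge n\ge32^\ell$, so the first part applies, and $(c\log n/\ell)^\ell\ge2^\ell\ge n^\eps/2$.
\end{proof}

\subsection{Lower bound for the least fixed point}

\begin{proof}[Proof of Theorem~\ref{thm:least}]
The upper bound is in Proposition~\ref{prop:upper}. For the lower bound, we may assume that $k$ is a multiple of $4$. We place $n-1$ independent hypercube instances along the diagonal of the grid.

Let $\pi_0,\ldots,\pi_{n-2}$ be independent uniform permutations. The \emph{level} $r=r(v)$ of a vertex $v\in\Lat_n^k$ is its $(k/2+1)$-st largest entry. Let $u=u(v)$ be the indicator vector of the entries larger than $r$; this is a light vertex. Call $v$ \emph{special} if $r<n-1$ and $u=a^{\pi_r}$. Define
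\[
F(v)=\begin{cases}(n-1)\one&\text{if }r=n-1,\\ (r+1)\one&\text{if $v$ is special},\\ r\one+f^{\pi_r}(u)&\text{otherwise.}\end{cases}
\]
For $0\le j\le n-2$, let $F^j$ agree with $F$, except that it maps the special vertices of level $j$ to $j\one+a^{\pi_j}$.

These functions are monotone. Indeed, $v\le v'$ implies $r(v)\le r(v')$. If the levels differ, then $(r(v)+1)\one$ lies between the two outputs. If they are equal and less than $n-1$, then $u(v)\le u(v')$. In that case $v'$ is special whenever $v$ is, because $u(v')$ is light, and the claim follows from Lemma~\ref{lem:mono}.

The only fixed point of $F$ is the top vertex. A special vertex is mapped to a higher level, and any other fixed vertex of level $r<n-1$ would satisfy $u=f^{\pi_r}(u)$ and so be special. In contrast, $F^j$ fixes $j\one+a^{\pi_j}$. Thus $F$ and $F^j$ have different least fixed points.

Run a correct algorithm on $F$ and on $F^j$ with the same coins. With probability at least $4/5$ the outputs differ, and then the run on $F$ queries a special vertex of level $j$. Fix the permutations other than $\pi_j$. Queries at other levels do not depend on $\pi_j$, and each query at level $j$ is answered by one query to the pairing of Proposition~\ref{prop:rand}. So the run on $F$ makes at least $\frac45k^2/(3000b)$ queries at level $j$ in expectation. Summing over $j$ gives $\Omega(nk^2/b)$.
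\end{proof}

\section{Upper bounds}

The matching upper bounds come from path following.

\begin{proposition}\label{prop:upper}
Let $1\le b\le k$. The least fixed point of a monotone function on $\Lat_n^k$ can be found with $O(nk^2/b)$ deterministic $b$-queries, or with $O(nk^{3/2}/\sqrt b)$ quantum $b$-queries.
\end{proposition}
\begin{proof}
Split $[k]$ into $G=\lceil k/b\rceil$ groups of size at most $b$, and start at $v=\mathbf 0$. While some group contains an $i$ with $f_i(v)>v_i$, find one and increase $v_i$ by one. By monotonicity, $v\le f(v)$ throughout, and $v$ stays below every fixed point. So the process reaches the least fixed point within $nk$ steps. Scanning the groups costs $G$ queries per step.

Quantum search \cite{BBHT98} finds a marked item among $G$ items with $O(\sqrt G)$ expected tests if one exists, and it returns only marked items. Using it in each step, we reach the least fixed point after $O(nk\sqrt G)$ expected queries and never leave it. Stop after ten times this bound and output the current vertex. By Markov's inequality, it is correct with probability at least $9/10$.
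\end{proof}

Finally, we show that a quadratic lower bound on the hypercube requires functions that raise $\Omega(k)$ coordinates at some vertex. The functions of \cite{BPR24} and the herringbones of \cite{BPR25} raise at most one. The proof uses a sampling argument of the kind familiar from linear programming and spanning-tree algorithms \cite{Cla95,KKT95}.

\begin{proposition}\label{prop:sparse}
Let $1\le s\le k$. Suppose that $f:\{0,1\}^k\to\{0,1\}^k$ is monotone and that $|\{i:f_i(v)>v_i\}|\le s$ for every $v$. Given $s$, a zero-error algorithm finds the least fixed point of $f$ with $O(sk\log(2k/s))$ expected coordinate queries.
\end{proposition}
\begin{proof}
For $Y\subseteq[k]$, let $v^Y$ be the vertex whose set of zeros is $Y$, and let $U(Y)=\{i\in Y:f_i(v^Y)=1\}$. Thus $|U(Y)|\le s$. Path following starts with $Y=[k]$ and deletes the smallest element of $U(Y)$ until $U(Y)$ is empty. We implement this deterministic sequence of deletions with few queries.

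Let $J=\lceil\log(k/s)\rceil$. Draw independent uniform $\xi_1,\ldots,\xi_k\in[0,1]$. For $0\le j\le J$, let $R_j=\{i:\xi_i\le2^{j-J}\}$, and maintain the list
\[
L_j(Y)=\bigl\{i\in Y:\ i\in U\bigl((Y\cap R_j)\cup\{i\}\bigr)\bigr\}.
\]
Testing membership takes one query. By monotonicity, $Y\supseteq L_0(Y)\supseteq\cdots\supseteq L_J(Y)=U(Y)$.

For fixed $Y$, the event $i\in L_j(Y)$ is independent of $\xi_i$. Moreover, $L_j(Y)\cap R_j=U(Y\cap R_j)$ has at most $s$ elements. Hence $\E|L_j(Y)|\le s\,2^{J-j}$.

Building the initial lists costs $k(J+1)$ queries. When $e$ is deleted from $Y$, update the lists in increasing order of $j$. If $e\notin R_j$, just remove $e$ from $L_j$. Otherwise, rebuild $L_j$ by testing the members of the new $L_{j-1}$, or of the new $Y$ when $j=0$. The new lists do not depend on $\xi_e$. So the expected cost is at most $2^{-J}k\le s$ for $j=0$, and at most $2^{j-J}\cdot s\,2^{J-j+1}=2s$ for each $j\ge1$. There are at most $k$ deletions, so the total is at most $k(J+1)(2s+1)$.
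\end{proof}

\section{Discussion}

For $k\ge n$, the randomized coordinate query complexity of finding an arbitrary fixed point lies between $\Omega(n^\eps k^2)$ and $O(nk^2)$. Our constant $\eps$ is small, and the correct dependence on $n$ remains open.

It would also be interesting to know whether a quadratic bound holds for broadcast communication on the hypercube, where player $i$ knows all of $f_i$. This needs a different family, since $f^\pi_i$ alone determines the $i$-th bit of $a^\pi$.

\end{document}
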